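\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hmargin=1in,vmargin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tz}{\theta_0}
\newcommand{\tuh}{\hat{\theta}_u}
\newcommand{\tbh}{\hat{\theta}_b}
\newcommand{\thlh}{\hat{\theta}_{\hat{\lambda}}}
\newcommand{\suh}{\hat{\sigma}_u^2}
\newcommand{\sbh}{\hat{\sigma}_b^2}
\newcommand{\sch}{\hat{\sigma}_{bu}}

\title{Bounding the Risk of Combining Unbiased and Possibly Biased Estimators, with a Two-Line Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A noisy unbiased estimator can be combined with a more precise but possibly biased one, using a plug-in estimate of the weight that minimizes mean-squared error (MSE). The main theorem of \citet{Oberst2022} bounds the finite-sample MSE of this combination, whatever the bias. Their proof introduces an adversarial perturbation and classifies the stationary points of the perturbed squared error.

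We prove the same bound in two lines. The inequality $x^2+y^2\ge 2|xy|$ limits the distance from the combination to the unbiased estimator, and the triangle inequality turns this into the MSE bound. The proof keeps the original constant, allows estimated variances and arbitrary dependence, and uses no calculus or auxiliary lemma. We also give an example in which the bound is attained.
\end{abstract}

\section{Introduction}

Suppose that two estimators of a scalar $\tz$ are available: an unbiased estimator $\tuh$, and an estimator $\tbh$ that is usually more precise but whose bias is unknown. Causal inference supplies a standard instance.

\begin{example}[A trial and an observational study]
A small randomized trial gives an unbiased estimate $\tuh$ of a treatment effect. Health records give a second estimate $\tbh$, based on many more patients but open to unmeasured confounding.
\end{example}

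An analyst who averages the two with a data-dependent weight will want to know \textbf{how much accuracy can be lost}. \citet{Oberst2022} answer this question for a plug-in rule that they call the \emph{reference estimator}. Their main theorem says that its root-MSE exceeds that of $\tuh$ by at most $\frac12\sqrt{\E[S^2]}$, where $S$ is an explicit function of the estimated variances and covariance.

The contribution of this paper is a simpler proof of their theorem. It rests on the observation that \textbf{the reference estimator is always within $S/2$ of $\tuh$}. This statement involves neither $\tz$ nor the sampling distribution, and it takes one line to verify.

Section~\ref{sec:framework} defines the estimator and reviews earlier analyses. Section~\ref{sec:bounds} states the theorem and its consequences, which are proved in Appendix~\ref{sec:proofs}. The entire proof of the theorem is Equations~\eqref{eq:step1} and~\eqref{eq:step2}.

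\section{Statistical Framework}\label{sec:framework}

\subsection{Setup: The Reference Estimator}

Write $\sigma_u^2,\sigma_b^2,\sigma_{bu}$ for the variances and covariance of $\tuh$ and $\tbh$, and $\suh,\sbh,\sch$ for estimates of them. No independence is assumed among any of the five estimates. Define
\begin{align}\label{eq:notation}
D &= \tbh-\tuh, & A &= \suh-\sch, & V &= \suh+\sbh-2\sch .
\end{align}
Here $D$ is the observed disagreement and $V$ estimates its variance. The reference estimator is
\begin{align}\label{eq:estimator}
\thlh &= \hat\lambda\,\tbh+(1-\hat\lambda)\,\tuh=\tuh+\hat\lambda D, & \hat\lambda &= \frac{A}{D^2+V}.
\end{align}
The weight $\hat\lambda$ need not lie in $[0,1]$. For a random variable $X$ we write $\|X\|_2=\sqrt{\E[X^2]}$.

\subsection{Comparison to Earlier Analyses}

\textbf{The estimator}: When $\tbh$ is a constant and $\tuh$ a sample mean, \eqref{eq:estimator} is the shrinkage rule of \citet{Thompson1968}. Closely related weights were proposed by \citet{Mukherjee2008} and examined by \citet{Meng2010}. The general rule appears in \citet[Eq.~2.3]{deChaisemartin2020}, who also work with the difference $\thlh-\tuh=\hat\lambda D$. Their analysis is asymptotic, and they evaluate the worst-case risk in the Gaussian limit numerically.

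\textbf{Limited translation}: Controlling maximum risk by staying close to an unbiased estimator is a classical idea. It underlies the limited translation rules of \citet{Efron1971}; see also \citet{Magnus2002} on risk bounds for shrinkage estimators of a normal mean. Our proof applies this idea to~\eqref{eq:estimator}, which limits its own translation without any truncation.

\textbf{The original proof}: The only earlier proof of the finite-sample bound that we know of is in Appendices~B.2 and~B.3 of \citet{Oberst2022}. They shift $\tbh$ by an adversarial amount, expand the squared error, and maximize over the shift for each realization of the data. The maximization is a separate lemma and takes up most of the argument. They differentiate a cubic divided by a quartic, check its behavior at infinity, find two families of stationary points, rule out one family, and select a sign in the other. The Cauchy--Schwarz inequality then gives the result.

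The strategy of arguing realization by realization is theirs, as is the finding that the worst case has $|D|=\sqrt V$. Our use of the triangle inequality corresponds to their last step. What we remove is the perturbation and the whole maximization lemma, by bounding $\hat\lambda D$ before it is added to the error of $\tuh$ and squared.

\section{Bounds on Worst-Case Performance}\label{sec:bounds}

Two assumptions suffice.

\begin{assumption}[Unbiasedness]\label{asmp:unbiased}
$\E[\tuh]=\tz$ and $\sigma_u^2<\infty$.
\end{assumption}

\begin{assumption}[Positive estimated variance]\label{asmp:positive}
$V>0$ almost surely.
\end{assumption}

\begin{theorem}[MSE bound; \citealp{Oberst2022}, Section~6]\label{thm:main}
Let Assumptions~\ref{asmp:unbiased} and~\ref{asmp:positive} hold. Then
\begin{equation}\label{eq:main}
\E\big[(\thlh-\tz)^2\big]\le\Big(\sigma_u+\tfrac12\sqrt{\E[S^2]}\Big)^2,
\qquad\text{where}\quad
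S=\frac{|A|}{\sqrt V}=\frac{|\suh-\sch|}{\sqrt{\suh+\sbh-2\sch}} .
\end{equation}
\end{theorem}

The original statement also assumes that $\sigma_u^2>0$, that $\operatorname{Var}(D)>0$, and that $\suh,\sbh,\sch$ have bounded second moments. These conditions are not needed.

The reason for the bound is visible in the correction $\hat\lambda D=AD/(D^2+V)$. A small disagreement leaves little distance to move, and a large disagreement receives little weight. The inequality $D^2+V\ge2|D|\sqrt V$ covers both cases at once: it cancels $D$, and with it the unknown bias, leaving $|\hat\lambda D|\le S/2$.

Substituting the true variances and covariance gives the corollary stated by \citet{Oberst2022}.

\begin{corollary}[Known variances and covariance]\label{cor:known}
In Theorem~\ref{thm:main}, suppose that $\sigma_u>0$ and $(\suh,\sbh,\sch)=(\sigma_u^2,\sigma_b^2,\sigma_{bu})$. Put $c=\sigma_b/\sigma_u$, and let $\rho$ be the correlation of $\tuh$ and $\tbh$, taken to be zero if $\sigma_b=0$. Then
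\[
\E\big[(\thlh-\tz)^2\big]\le\sigma_u^2\left(1+\frac{|1-\rho c|}{2\sqrt{1-2\rho c+c^2}}\right)^2 .
\]
\end{corollary}

Those authors use their maximization lemma a second time, to find the large-bias limit of the MSE when the variances are known. The bound on the correction replaces the lemma there as well, and it allows estimated variances.

\begin{proposition}[Large-bias limit]\label{prop:limit}
In Theorem~\ref{thm:main}, suppose that $\E[S^2]<\infty$. Let $\thlh^{(k)}$ be the estimator~\eqref{eq:estimator} with $\tbh$ replaced by $\tbh+\mu_k$ and all other inputs unchanged, where the $\mu_k$ are constants with $|\mu_k|\to\infty$. Then $\E[(\thlh^{(k)}-\tz)^2]\to\sigma_u^2$.
\end{proposition}

Finally, no more elaborate argument could improve~\eqref{eq:main} under its assumptions, even if the variance and covariance estimates were required to be unbiased.

\begin{proposition}[Equality]\label{prop:sharp}
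For every $s\ge0$ there is a distribution satisfying Assumptions~\ref{asmp:unbiased} and~\ref{asmp:positive} under which $\sigma_u=1$, $S=s$, the estimates $\suh,\sbh,\sch$ are bounded and unbiased, and \eqref{eq:main} is an equality.
\end{proposition}

\section{Discussion}

The worst-case guarantee for the reference estimator comes from a deterministic property of its formula: it never moves $\tuh$ by more than $S/2$. An analyst can compute this radius from the estimated variances and covariance alone. The same property explains why the theorem tolerates any bias and any dependence between the estimates.

Proposition~\ref{prop:sharp} makes use of this freedom, since its variance estimates depend on the errors of the point estimates. It does not assert that the bound is attained with known variances or Gaussian errors. For a specified sampling model, the performance curves of \citet{Oberst2022} give finer information.

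\appendix
\section*{Appendix}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of the Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $(|D|-\sqrt V)^2\ge0$, we have $2|D|\sqrt V\le D^2+V$. Hence, almost surely,
\begin{equation}\label{eq:step1}
|\thlh-\tuh|=\frac{|A|\,|D|}{D^2+V}\le\frac{|A|}{2\sqrt V}=\frac S2 .
\end{equation}
Unbiasedness gives $\|\tuh-\tz\|_2=\sigma_u$. By the triangle inequality for $\|\cdot\|_2$, with the value $+\infty$ allowed,
\begin{equation}\label{eq:step2}
\|\thlh-\tz\|_2\le\|\tuh-\tz\|_2+\|\thlh-\tuh\|_2\le\sigma_u+\tfrac12\sqrt{\E[S^2]} .
\end{equation}
Squaring gives~\eqref{eq:main}.
\end{proof}

\subsection{Proofs of the Remaining Claims}

\begin{proof}[Proof of Corollary~\ref{cor:known}]
Here $A=\sigma_u^2(1-\rho c)$ and $V=\sigma_u^2(1-2\rho c+c^2)$. Thus $S$ is the constant $\sigma_u|1-\rho c|/\sqrt{1-2\rho c+c^2}$, which we substitute into~\eqref{eq:main}.
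\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
The correction
\[
C_k=\thlh^{(k)}-\tuh=\frac{A\,(D+\mu_k)}{(D+\mu_k)^2+V}
\]
tends to zero almost surely. Applying~\eqref{eq:step1} with $D+\mu_k$ in place of $D$ gives $C_k^2\le S^2/4$, so $\|C_k\|_2\to0$ by dominated convergence. By the triangle inequality, $\|\thlh^{(k)}-\tz\|_2$ differs from $\sigma_u$ by at most $\|C_k\|_2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $\varepsilon$ and $\eta$ be independent and uniform on $\{-1,1\}$, and set
\[
\tuh=\tz+\varepsilon,\qquad \tbh=\tz+\varepsilon+\eta,\qquad
\suh=1,\qquad \sbh=2-2s\varepsilon\eta,\qquad \sch=1-s\varepsilon\eta .
\]
The true values are $(\sigma_u^2,\sigma_b^2,\sigma_{bu})=(1,2,1)$, so the three estimates are unbiased.\footnote{The estimated covariance matrix has $\suh=1$ and determinant $1-s^2$, so it is also positive semidefinite when $s\le1$.} From~\eqref{eq:notation}, $D=\eta$, $A=s\varepsilon\eta$ and $V=1$. Therefore $S=s$ and $\hat\lambda D=s\varepsilon/2$. It follows that $\thlh-\tz=(1+s/2)\varepsilon$, and both sides of~\eqref{eq:main} equal $(1+s/2)^2$.
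\end{proof}

\end{document}
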